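# A DIMENSION-FREE ERROR BOUND FOR ROBUST AND KERNEL MINIMAX CLASSIFICATION WITH ESTIMATED MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimax approach bounds the misclassification probability by its worst case over all distributions with given mean vectors and covariance matrices. The bound loses its justification when these moments are estimated. We restore it for any number of classes and for i.i.d. samples from arbitrary distributions on a separable Hilbert space. Neither bounded support nor finite moments are assumed.

Let $\rho I$ be added to the sample covariance of a class with $N$ observations, where $\rho\ge0$ is fixed in advance. With high probability, simultaneously for all linear classifiers, the square root of the true error exceeds that of the estimated worst-case error by at most a constant multiple of $\sqrt{\hat d/N}$ plus a confidence term. Here $\hat d$ is an effective dimension computed from the Gram matrix by a convex program. For kernels bounded by one, the excess error vanishes uniformly over kernels, distributions and classifiers if and only if $N\rho\to\infty$. Arguments through confidence regions use $\rho$ of order $N^{-1/2}$.

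The bound follows from a Hellinger-type comparison of the distribution with its sample moments. For $\rho>0$ and every distribution on $\Re^n$ with finite covariance, this comparison has the optimal order, up to an additive constant, once one noise coordinate is appended. For $\rho=0$, its leading constant is asymptotically optimal.

**Keywords:** Optimization, multiple classification, minimax approach, kernel method, Chebyshev inequality

## 1. Introduction

A classifier is more useful when it comes with a bound on its error. The Minimax Probability Machine (MPM) of Lanckriet et al. [9] supplies one for two classes, namely the largest misclassification probability compatible with given means and covariances. Kitahara, Mizuno and Nakata [7] treat $m$ classes at once and compute classifiers from a parametric Second Order Cone Programming problem (SOCP). They name a robust version and a kernel version as topics for future work.

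The theory in [7] assumes known moments, while the experiments use estimates. The classifiers are then fitted to the estimation error, and their worst-case probability need not bound their true error. The difficulty is greatest for kernels, where the sample covariance vanishes in most directions. The two versions are easy to formulate, and the real question is whether the number they output still bounds anything.

The usual answer is to enclose the true moments in a confidence region. In the robust MPM of [9], a Frobenius ball of radius $\rho$ replaces the estimate $\hat\Sigma$ by $\hat\Sigma+\rho I$. For $N$ observations in the unit ball, Shawe-Taylor and Cristianini [15] justify a radius of order $N^{-1/2}$. Estimates of this type are applied to the binary MPM by Cousins and Shawe-Taylor [5] and to chance constraints in [3, 4]. The regions of Delage and Ye [6] and So [16] depend on the dimension and require conditions on the support or on higher moments. Saw et al. [14] and Stellato et al. [18] need no such conditions, but their inequalities concern only Mahalanobis balls and hold on average over the sample.

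In this paper, we do not try to locate the true moments, which may not exist. We show that every distribution, after a small reduction of its mass, has second moments dominated by the regularized sample moments (Theorem 3.1). Fix $\rho\ge0$, $\epsilon\in(0,1/3)$ and $\delta\in(0,1)$, and let Class $i$ have $N_i$ i.i.d. observations. It follows that, with probability at least $1-\delta$, all linear classifiers and all classes satisfy

$$\sqrt{\mathrm{err}_i}\ \le\ \sqrt{\hat\alpha_i}+\sqrt{\frac{\hat d_i(\epsilon N_i\rho)+2\epsilon^{-2}\log(2m/\delta)}{(1-3\epsilon)N_i}}. \tag{1.1}$$

Here $\mathrm{err}_i$ is the true error and $\hat\alpha_i$ is the worst-case error computed from $(\hat\mu_i,\hat\Sigma_i+\rho I)$. The observable quantity $\hat d_i$ is at most $n+1$ in $\Re^n$. It is also at most one plus the empirical version of the effective dimension used in ridge regression [20], and it can be much smaller. For data in the unit ball, (1.1) gives an excess error of order $1/(N_i\rho)+\sqrt{\log(2m/\delta)/N_i}$.

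We also prove three lower bounds. First, for $\rho>0$ and every distribution on $\Re^n$ with finite covariance, $\hat d$ gives the correct order in Theorem 3.1, up to an additive constant, after one noise coordinate is appended. Second, the term $1/(N\rho)$ is necessary in a bound that covers all classifiers. Third, when $\rho=0$, the leading constant in (1.1) cannot be reduced.

Theorem 3.1 is related to lower bounds on sample covariance matrices under moment or small-ball conditions [8, 13, 17, 19]. Several ingredients of our proof have earlier sources. Barrier functions are applied to sums of rank-one matrices in [1, 17, 19]. Lemma 4.1 is a stability estimate of the kind familiar for self-concordant barriers [12]. Hold-out estimates are averaged by convexity in [2], and the weights in Appendix B are a variant of Lewis weights [10].

Section 2 describes the minimax approach with estimated moments. Section 3 states the main theorem and derives (1.1). Section 4 proves the finite-dimensional core of the theorem, Section 5 gives the lower bounds, and Section 6 concludes. Two proofs are placed in the appendices.

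## 2. The Minimax Approach with Estimated Moments

Let $H$ be a separable real Hilbert space, such as $\Re^n$ or the feature space of a kernel. Let $M=\{1,\ldots,m\}$ with $m\ge2$. Following [7], we take functions $f_j(x)=\langle a_j,x\rangle+b_j$ $(j\in M)$ and assign $x$ to Class $i$ when it lies in

$$R_i=\{x\in H\mid f_i(x)<f_j(x)\text{ for all }j\ne i\}.$$

If $P_i$ is the distribution of Class $i$, its true error is $\mathrm{err}_i=P_i(H\setminus R_i)$.

For a sample $x_1,\ldots,x_N$, put

$$\hat\mu=\frac1N\sum_kx_k,\qquad \hat\Sigma=\frac1N\sum_k(x_k-\hat\mu)\otimes(x_k-\hat\mu).$$

For a bounded linear map $A:H\to\Re^l$ and a Borel set $S\subset\Re^l$, define

$$\hat\alpha(A,S)=\sup_{s\sim(A\hat\mu,\ A(\hat\Sigma+\rho I)A^*)}\Pr\{s\in S\}. \tag{2.1}$$

The supremum ranges over all distributions with the indicated mean and covariance.

We write $\hat\alpha_i$ for (2.1) when the sample is that of Class $i$, $Ax=(\langle a_j,x\rangle)_{j\in M}$, and

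$$S=\{s\mid s_i+b_i\ge s_j+b_j\text{ for some }j\ne i\}.$$

If $H=\Re^n$, one may instead take $A=I$ and $S=\Re^n\setminus R_i$, which is the definition in [7] with estimated moments. Our results cover both choices.

The robust kernel form of the parametric SOCP in [7] maximizes $\beta$ subject to

$$f_j(\hat\mu_i)-f_i(\hat\mu_i)\ge\max\Big\{1,\ \sqrt{\tfrac{\beta}{1-\beta}}\,\big\|(\hat\Sigma_i+\rho I)^{1/2}(a_i-a_j)\big\|\Big\},\quad i\ne j. \tag{2.2}$$

Projecting the $a_j$ onto the span of the data preserves feasibility, so only the Gram matrix is needed. The one-sided Chebyshev inequality and the union bound give $\hat\alpha_i\le(m-1)(1-\beta)$, as in Lemma 3.1 of [7]. It remains to relate $\hat\alpha_i$ to $\mathrm{err}_i$.

## 3. An Error Bound for Arbitrary Distributions

Let $x_1,\ldots,x_N$ be independent observations from a Borel probability measure $P$ on $H$. We write $E_P$ for integration over a new point with law $P$, the sample being fixed.

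### 3.1. An effective dimension of a sample

For $\lambda>0$, define

$$\hat d(\lambda)=1+\min_{B,\,c}\Big\{\|B\|_F^2+\frac1{\lambda^2}\sum_{k=1}^N\|x_k-Bx_k-c\|^4\Big\}. \tag{3.1}$$

Here $c\in H$, and $B$ is an operator on $H$ with finite Frobenius (Hilbert–Schmidt) norm. Let $\hat d(0)$ be one plus the dimension of the affine hull of the sample.

Compressing $B$ and $c$ to the span of the sample does not increase the objective. Hence (3.1) is a finite-dimensional convex program determined by the Gram matrix.

**Lemma 3.1** *Let $\lambda>0$.*

*(a) For every finite-dimensional affine subspace $L$, we have $\hat d(\lambda)\le1+\dim L+\lambda^{-2}\sum_k\mathrm{dist}(x_k,L)^4$.*

*(b) Let $\kappa_j$ be the eigenvalues of $N\hat\Sigma$ and $t_j=\kappa_j/(\kappa_j+\lambda)$. Then $\hat d(\lambda)\le1+\min\{\sum_jt_j,\ 2\sum_jt_j^2\}$.*

*(c) For $0<\epsilon\le1$, we have $\hat d(\epsilon\lambda)\le\epsilon^{-2}\hat d(\lambda)$.*

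**Proof:** For (a), let $x\mapsto Bx+c$ be the projection onto $L$. For (b), take $B=N\hat\Sigma(N\hat\Sigma+\lambda I)^{-1}$ and $c=(I-B)\hat\mu$. The nonzero eigenvalues of the Gram matrix of the residuals are $\lambda t_j(1-t_j)$. The sum of squares of its diagonal entries is at most its squared Frobenius norm. So the objective is at most $\sum_j\{t_j^2+t_j^2(1-t_j)^2\}$, which gives both bounds. Part (c) is immediate. □

### 3.2. A comparison of the distribution with the sample moments

We call a measurable function $u:H\to[0,1]$ *admissible* if

$$E_P[(1-u)^2g^2]\le\frac1N\sum_{k=1}^Ng(x_k)^2+\rho\|a\|^2\quad\text{for every }g=\langle a,\cdot\rangle+b. \tag{3.2}$$

The right side is the second moment of $g$ for the mean $\hat\mu$ and covariance $\hat\Sigma+\rho I$. Let $\hat h$ be the infimum of $(E_Pu^2)^{1/2}$ over admissible $u$. Note that $(E_Pu^2)^{1/2}$ is the unnormalized Hellinger distance between $P$ and the measure $(1-u)^2P$.

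**Theorem 3.1** *Let $P$ be any Borel probability measure on $H$. Fix $N\ge1$, $\rho\ge0$, $\epsilon\in(0,1/3)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$N\hat h^2\le\frac{\hat d(\epsilon N\rho)+2\epsilon^{-2}\log(2/\delta)}{1-3\epsilon}. \tag{3.3}$$

The proof is given in Section 4 and Appendix A.

### 3.3. Bounds on the misclassification probability

**Lemma 3.2** *For every sample, every bounded linear map $A:H\to\Re^l$ and every Borel set $S\subset\Re^l$,*

$$\sqrt{P\{Ax\in S\}}\le\sqrt{\hat\alpha(A,S)}+\hat h.$$

**Proof:** Let $u$ be admissible and $0<\theta<1$. Let $\nu$ be the image of $\theta(1-u)^2P$ under $A$. By the moment matrix of a measure on $\Re^l$ we mean the integral of $(1,s)(1,s)^T$.

Subtract the moment matrix of $\nu$ from the one prescribed in (2.1). By (3.2), the difference is positive semidefinite, and its upper left entry is positive. It is therefore the moment matrix of a positive multiple $\nu'$ of a possibly degenerate Gaussian distribution. Thus $\nu+\nu'$ is feasible in (2.1).

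Letting $\theta\to1$, we obtain $E_P[(1-u)^2\chi]\le\hat\alpha(A,S)$, where $\chi$ is the indicator of $\{Ax\in S\}$. Now apply the triangle inequality in $L^2(P)$ to $\chi=(1-u)\chi+u\chi$. □

**Corollary 3.1** *Let Class $i$ have $N_i$ i.i.d. observations from an arbitrary distribution $P_i$ on $H$. Fix $\rho,\epsilon,\delta$ as in Theorem 3.1.*

*(a) With probability at least $1-\delta$, (1.1) holds for all $i\in M$ and all linear classifiers $f_1,\ldots,f_m$.*

*(b) Suppose that $\rho>0$ and all $P_i$ are supported in the unit ball. With probability at least $1-\delta$, for all $i$ and all linear classifiers,*

$$\mathrm{err}_i\le\hat\alpha_i+\frac{17}{N_i\rho}+25\sqrt{\frac{\log(2m/\delta)}{N_i}}. \tag{3.4}$$

**Proof:** For (a), apply Theorem 3.1 to each class with $\delta/m$ and use Lemma 3.2. For (b), take $\epsilon=1/6$ and $L=\{0\}$ in Lemma 3.1(a). This gives

$$\hat h_i^2\le\frac{72}{(N_i\rho)^2}+\frac{146\log(2m/\delta)}{N_i}.$$

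Since $\mathrm{err}_i$ and $\hat\alpha_i$ lie in $[0,1]$, Lemma 3.2 gives $\mathrm{err}_i-\hat\alpha_i\le2\hat h_i$. □

The corollary applies however the classifiers are selected from the data. For a solution of (2.2), one may substitute $(m-1)(1-\beta)$ for $\hat\alpha_i$.

Theorem 3.1 also gives a dimension-free lower bound on sample second moments.

**Corollary 3.2** *If $g=\langle a,\cdot\rangle+b$ satisfies $E_Pg^4\le\kappa(E_Pg^2)^2<\infty$, then*

$$\frac1N\sum_kg(x_k)^2+\rho\|a\|^2\ge\big(1-\sqrt\kappa\,\hat h\big)_+^2\,E_Pg^2.$$

**Proof:** Let $u$ be admissible. With norms in $L^2(P)$,

$$\|g\|^2=E_P[(1-u)g^2]+E_P[ug^2]\le\|(1-u)g\|\,\|g\|+\sqrt\kappa\,\|u\|\,\|g\|^2.$$

Rearrange and use (3.2). □

Consider isotropic vectors in $\Re^n$ whose linear functionals satisfy this condition, with $\rho=0$ and $n/N\to y$. We obtain the asymptotic lower bound $(1-\sqrt{\kappa y})_+^2$ on the smallest eigenvalue of $\frac1N\sum_kx_kx_k^T$. Theorem 2.2 of Yaskov [19] gives $1-4\sqrt{\kappa y}$.

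## 4. A Log-Determinant Problem

In this section, we prove a homogeneous version of Theorem 3.1 for bounded vectors.

**Theorem 4.1** *Let $z_1,\ldots,z_N$ be i.i.d. with a law $P$ of bounded support in $\Re^n$. Fix $\rho>0$, $\epsilon\in(0,1/3)$ and $\delta\in(0,1)$, and put*

$$d=\min_B\Big\{\|B\|_F^2+(\epsilon N\rho)^{-2}\sum_k\|z_k-Bz_k\|^4\Big\}.$$

*With probability at least $1-\delta$, there is a continuous $u:\Re^n\to[0,1]$ such that*

$$E_P[(1-u)^2zz^T]\preceq\frac1N\sum_kz_kz_k^T+\rho I,\qquad NE_Pu^2\le\frac{d+2\epsilon^{-2}\log(2/\delta)}{1-3\epsilon}. \tag{4.1}$$

We construct $u$ by solving a concave problem on each subsample and averaging. The problem involves the unknown $P$ and is used only in the proof.

Put $\psi(r)=r/(1+r)$ and $p=1-\epsilon$. Let $J\subset\{1,\ldots,N\}$ contain each index independently with probability $p$. We write $E_J$ for the average over $J$ with the sample fixed, and $\mathrm S^n_{++}$ for the cone of positive definite matrices.

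The first lemma controls the effect of one observation.

**Lemma 4.1** *Let $\Phi$ be differentiable and concave on $\mathrm S^n_{++}$. If $Q,Q'\in\mathrm S^n_{++}$ satisfy $Q^{-1}=-\nabla\Phi(Q)$ and $Q'^{-1}=-\nabla\Phi(Q')+zz^T$, then*

$$z^TQ'z\ge\psi(z^TQz).$$

**Proof:** Put $s=z^TQz$ and $s'=z^TQ'z$. We may assume $s>s'>0$. Let $\nu_j>0$ be the eigenvalues of $Q'^{-1}Q$. Concavity of $\Phi$ gives

$$\sum_j\frac{(\nu_j-1)^2}{\nu_j}=\mathrm{tr}\,[(Q'^{-1}-Q^{-1})(Q-Q')]\le s-s'.$$

The largest $\nu_j$ is at least $s/s'>1$, and $(\nu-1)^2/\nu$ increases for $\nu\ge1$. Hence $(s-s')^2/(ss')\le s-s'$, which means $s'\ge s/(1+s)$. □

The second lemma compares leave-one-out sums with expectations under $P$.

**Lemma 4.2** *For each $J$, let $\phi_J:\Re^n\to[-1,1]$ be a measurable function that depends measurably on $(z_k)_{k\in J}$ and on no other observation. With probability at least $1-\delta$,*

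$$\frac1pE_J\sum_{k\in J}\phi_{J\setminus\{k\}}(z_k)\ge N\,E_JE_P[\phi_J-\epsilon\phi_J^2]-\frac{2\log(2/\delta)}{\epsilon^2}. \tag{4.2}$$

**Proof:** Adding an index to a set multiplies its probability by $p/\epsilon$. So the left side of (4.2) equals $\epsilon^{-1}E_J\sum_{k\notin J}\phi_J(z_k)$.

Put $\gamma=\epsilon/2$ and

$$Y_J=E_P[\phi_J-\gamma\phi_J^2],\qquad T_J=\gamma\sum_{k\notin J}(Y_J-\phi_J(z_k)).$$

Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, we have $E_Pe^{-\gamma\phi_J}\le e^{-\gamma Y_J}$. Conditioning on $(z_k)_{k\in J}$ shows that $Ee^{T_J}\le1$ for each fixed $J$. By Jensen's inequality, $E\exp(E_JT_J)\le1$. Hence $E_JT_J\le\log(1/\delta)$ with probability at least $1-\delta$.

Let $V=E_JE_P\phi_J^2$. Then $E_JY_J^2\le(1+\gamma)^2V\le2V$. The size of the complement $J^c$ has mean $\epsilon N$ and variance at most $\epsilon N$. Therefore

$$E_J[\,|J^c|\,Y_J]\ge\epsilon NE_JY_J-\sqrt{2\epsilon NV}\ge\epsilon N(E_JE_P\phi_J-2\gamma V)-\frac1{2\gamma}.$$

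On the event above, it follows that

$$E_J\sum_{k\notin J}\phi_J(z_k)\ge\epsilon N(E_JE_P\phi_J-\epsilon V)-\frac{2\log(1/\delta)+1}{\epsilon}.$$

Divide by $\epsilon$ and use $1\le2\log2$. □

**Proof of Theorem 4.1:** The statement is invariant under $(z,\rho)\mapsto(sz,s^2\rho)$, so we assume $pN\rho=1$. Put $K=p/\epsilon^2$. Then

$$pK=(\epsilon N\rho)^{-2},\qquad K\ge\epsilon^{-1}+\epsilon. \tag{4.3}$$

*Step 1: construction of $u$.* For each $J$, consider

$$\max_{Q\in\mathrm S^n_{++}}\ \log\det Q-\mathrm{tr}\,Q-\sum_{k\in J}z_k^TQz_k+pNE_P\psi(z^TQz).$$

The objective is strictly concave and has compact upper level sets, so there is a unique maximizer $Q_J$. Put $r_J(z)=z^TQ_Jz$ and $u_J=\psi(r_J)$. Since $\psi'=(1-\psi)^2$, the optimality condition is

$$Q_J^{-1}=I+X_J,\qquad X_J=\sum_{k\in J}z_kz_k^T-pNE_P[(1-u_J)^2zz^T]. \tag{4.4}$$

Define $u=E_Ju_J$. We average $I+X_J\succ0$ over $J$, use $(1-u)^2\le E_J(1-u_J)^2$, and divide by $pN$. This proves the first inequality in (4.1) for every sample.

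*Step 2: elimination of the dimension.* Let $B$ be any $n\times n$ matrix and $C=I-B$. Expanding $\mathrm{tr}\,[(C-Q_J)Q_J^{-1}(C-Q_J)^T]\ge0$ gives

$$\mathrm{tr}\,(Q_JX_J)=\mathrm{tr}\,(I-Q_J)\le\|B\|_F^2+\mathrm{tr}\,(CX_JC^T). \tag{4.5}$$

Let $B_J$ be the unique minimizer, and $d_J$ the minimum, of

$$\|B\|_F^2+K\sum_{k\in J}\|z_k-Bz_k\|^4. \tag{4.6}$$

Using the minimizer of $d$ for every $J$, we see from (4.3) that $E_Jd_J\le d$. Put $e_J(z)=\|z-B_Jz\|^2$. Substituting (4.4) into (4.5) with $B=B_J$ yields

$$d_J\ge\sum_{k\in J}(r_J-e_J+Ke_J^2)(z_k)-pNE_P[(1-u_J)^2(r_J-e_J)]. \tag{4.7}$$

*Step 3: leaving one observation out.* Let $B_{J,z}$ minimize (4.6) with the additional term $K\|z-Bz\|^4$. This minimizer is continuous in $z$ and in the data. Put $\tilde e_J(z)=\|z-B_{J,z}z\|^2$. Comparing the two minimization problems shows that $\tilde e_J\le e_J$. By definition,

$$e_J(z_k)=\tilde e_{J\setminus\{k\}}(z_k)\quad\text{for }k\in J.$$

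Define

$$t_J=\min\{\tilde e_J,\,1/(2K)\},\qquad \phi_J=u_J-t_J+Kt_J^2.$$

Since $0\le t_J-Kt_J^2\le t_J\le1$, we have $|\phi_J|\le1$ and $\phi_J^2\le u_J^2+t_J^2$.

For $k\in J$, Lemma 4.1 gives $r_J(z_k)\ge u_{J\setminus\{k\}}(z_k)$. The function $-e+Ke^2$ is smallest at $e=1/(2K)$. Hence the $k$-th term of the sum in (4.7) is at least $\phi_{J\setminus\{k\}}(z_k)$.

Also, $(1-u_J)^2r_J=u_J-u_J^2$ and $(1-u_J)^2e_J\ge(1-2u_J)t_J$. Thus

$$(1-u_J)^2(r_J-e_J)\le\phi_J-(u_J^2-2u_Jt_J+Kt_J^2).$$

Consequently (4.7) implies

$$d_J\ge\sum_{k\in J}\phi_{J\setminus\{k\}}(z_k)-pNE_P\phi_J+pNE_P[u_J^2-2u_Jt_J+Kt_J^2].$$

*Step 4: averaging.* Average over $J$, divide by $p$, and apply Lemma 4.2. With probability at least $1-\delta$,

$$\frac dp+\frac{2\log(2/\delta)}{\epsilon^2}\ge NE_JE_P[u_J^2-2u_Jt_J+Kt_J^2-\epsilon(u_J^2+t_J^2)].$$

By $2u_Jt_J\le\epsilon u_J^2+t_J^2/\epsilon$ and (4.3), the integrand is at least $(1-2\epsilon)u_J^2$. Finally, $u^2\le E_Ju_J^2$ and $p(1-2\epsilon)\ge1-3\epsilon$. This proves the second inequality in (4.1). □

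## 5. Tightness of the Bound

We first show that $\hat d$ is the right quantity in Theorem 3.1 for each distribution separately, up to one additional coordinate. Appending a coordinate increases $\hat d$ by at most one, because $B$ can copy that coordinate.

**Theorem 5.1** *There is an absolute constant $c_0>0$ with the following property. Let $x$ be a random vector in $\Re^n$ with $E\|x\|^2<\infty$, and let $N\ge1$ and $\rho>0$. Let $\xi$ be an independent standard normal variable. There is a bounded continuous function $\sigma$ such that, for $N$ independent copies of $y=(\sigma(x)\xi,\,x)\in\Re^{n+1}$,*

$$c_0\,E\hat d(N\rho)-1\le N\,E\hat h^2\le72\,E\hat d(N\rho)+244.$$

The proof is in Appendix B.

The next two results concern misclassification probabilities directly. They limit any bound that holds for all classifiers. We do not claim that the classifiers constructed in them solve (2.2).

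**Theorem 5.2** *For all $N\ge1$, $\rho\ge0$ and $\eta>0$, there is a distribution $P_1$ on the unit sphere of some $\Re^n$ with the following property. With probability at least $1-\eta$, some binary linear classifier satisfies*

$$\mathrm{err}_1-\hat\alpha_1\ge\frac1{1+N\rho}-\eta.$$

**Proof:** Let $P_1$ be uniform on an orthonormal basis. For large $n$, the observations are distinct with probability at least $1-\eta$. In that case, put

$$f_1(x)=1-\frac1{1+N\rho}\sum_kx_k^Tx,\qquad f_2(x)=\theta\in(0,1).$$

We have $f_1=1$ on every unobserved basis vector, so $\mathrm{err}_1\ge1-N/n$. For $g=f_1$, the right side of (3.2) equals $N\rho/(1+N\rho)$. Markov's inequality gives $\hat\alpha_1\le\theta^{-2}N\rho/(1+N\rho)$. Take $\theta$ close to one and $n$ large. □

Let $\rho=\rho_N$ and $N\to\infty$, with $m$ fixed. By (3.4) and Theorem 5.2, the excess error vanishes in probability, uniformly over dimensions, distributions in the unit ball and classifiers, if and only if $N\rho_N\to\infty$.

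Next let $\rho=0$, $H=\Re^n$ and $n/N\to y>0$. Letting $\epsilon\to0$ slowly in (1.1) gives $\mathrm{err}_1\le(\sqrt{\hat\alpha_1}+\sqrt y)^2+o(1)$. This limit is approached arbitrarily closely with a number of classes that does not grow with $n$.

**Theorem 5.3** *Let $\alpha,y,\eta>0$ and $q=(\sqrt\alpha+\sqrt y)^2\le1$. Let $P_1$ be standard Gaussian on $\Re^n$ with probability $q$ and equal to zero otherwise. Let $\rho=0$, $N\to\infty$ and $n/N\to y$. There is a number $m$, independent of $n$, such that with probability tending to one some $m$ linear classifiers satisfy*

$$\hat\alpha_1\le\alpha+\eta,\qquad \mathrm{err}_1\ge q-\eta.$$

**Proof:** Choose $\theta\in(0,1)$ with $\alpha/\theta^2<\alpha+\eta$, and then $l$ with $\Pr\{\chi^2_l\ge\theta l\}\ge1-\eta$. Choose an open polytope

$$C=\{s\in\Re^l\mid c_j^Ts<1,\ j=2,\ldots,m\}$$

that contains $\{\|s\|^2<\theta^2l\}$ and is contained in $\{\|s\|^2<\theta l\}$.

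The sample has $(q+o(1))N$ Gaussian points. By the Marchenko–Pastur theorem [11], the spectral distribution of $\frac1N\sum_kx_kx_k^T$ converges in probability to a law whose support begins at $(\sqrt q-\sqrt y)^2=\alpha$. Its $l$ smallest eigenvalues are therefore at most $\alpha+o(1)$ in probability. Let the columns of $U$ be corresponding orthonormal eigenvectors.

Put $f_1=0$ and $f_j(x)=1-c_j^TU^Tx$ for $j\ge2$. Then $R_1=\{x\mid U^Tx\in C\}$. Markov's inequality for $\|U^Tx\|^2$ gives $\hat\alpha_1\le(\alpha+o(1))/\theta^2$. For a new Gaussian point, $\|U^Tx\|^2$ has the $\chi^2_l$ distribution, so $\mathrm{err}_1\ge q(1-\eta)$. □

## 6. Conclusions

We have shown that the worst-case probability computed from regularized sample moments bounds the true misclassification probability after the observable correction (1.1). The only statistical assumption is that each class is sampled i.i.d. This supplies a guarantee for the robust and kernel versions proposed as future work in [7]. The correction is governed by the dimension (3.1), and Section 5 shows three senses in which it is tight.

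Lemma 3.2 applies to arbitrary Borel sets. The same correction therefore holds for joint chance constraints evaluated with sample moments, regardless of how the decision is obtained.

Two questions remain. We have not optimized the confidence term, and we do not know whether its factor $\epsilon^{-2}$ can be replaced by $O(\epsilon^{-1})$. Also, $\rho$ is fixed in advance. A union bound permits a choice from a finite grid, and a bound uniform in $\rho$ would be useful.

## A. Proof of Theorem 3.1

Let $H_1\subset H_2\subset\cdots$ be finite-dimensional subspaces with dense union, and let $\Pi_l$ be the projection onto $H_l$. Apply Theorem 4.1 with $\rho_l=\rho+1/l$ to the bounded vectors

$$z^{(l)}(x)=\mathbf 1\{\|x\|\le l\}\,(l,\Pi_lx)\in\Re\times H_l.$$

Write $d_l$ for the corresponding value of $d$. We claim that, for every sample,

$$\limsup_{l\to\infty}d_l\le\hat d(\epsilon N\rho). \tag{A.1}$$

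If $\rho=0$, use the projection onto the span of the $z^{(l)}(x_k)$, whose rank is at most $\hat d(0)$. If $\rho>0$, let $(B,c)$ be optimal in (3.1) with $\lambda=\epsilon N\rho$, and use the linear map

$$(s,x)\mapsto(s,\ \Pi_l(sc/l+Bx)).$$

Its squared Frobenius norm is at most $1+\|c\|^2/l^2+\|B\|_F^2$. The norms of its residuals converge to $\|x_k-Bx_k-c\|$. This proves (A.1).

For each $l$, the conclusion of Theorem 4.1 holds on an event of probability at least $1-\delta$. With probability at least $1-\delta$, infinitely many of these events occur. Fix such a sample, and regard the resulting functions $u_l$ as functions on $H$.

A subsequence converges weakly in $L^2(P)$ to a function $u$ with values in $[0,1]$. By weak lower semicontinuity and (A.1), $NE_Pu^2$ is at most the right side of (3.3).

It remains to check admissibility. Let $g=\langle a,\cdot\rangle+b$ with $a\in\bigcup_lH_l$, and fix $T>0$. For large $l$ in the subsequence, testing (4.1) with the vector $(b/l,a)$ gives

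$$E_P[(1-u_l)^2g^2;\ \|x\|\le T]\le\frac1N\sum_kg(x_k)^2+\rho_l(\|a\|^2+b^2/l^2).$$

The left side is convex and continuous in $u_l\in L^2(P)$, hence weakly lower semicontinuous. Letting $l\to\infty$ and then $T\to\infty$ proves (3.2) for this $g$. Fatou's lemma extends it to all $a\in H$. □

## B. Proof of Theorem 5.1

Since $\rho>0$, the regularized moment matrix is positive definite. The quantity $\hat h$ is a finite convex function of this matrix, so it is measurable.

Theorem 3.1 with $\epsilon=1/6$ and Lemma 3.1(c) give $N\hat h^2\le72\hat d(N\rho)+144\log(2/\delta)$ with probability at least $1-\delta$. Integrating this tail bound proves the upper estimate. For the lower estimate, we rescale so that $N\rho=1$.

*Step 1: a population quantity.* Let $\Psi(r)=\int_0^r\min\{s,1/s\}\,ds$. The function

$$\log\det Q-\mathrm{tr}\,Q-NE\Psi(x^TQx)$$

is differentiable on $\mathrm S^n_{++}$ and has compact upper level sets. Let $Q$ be a maximizer and $r=r(x)=x^TQx$. Call $x$ *light* if $r\le1$ and *heavy* otherwise. Stationarity gives

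$$Q^{-1}=I+A_0+A_1,$$

where $A_0=NE[rxx^T;\text{ light}]$ and $A_1=NE[r^{-1}xx^T;\text{ heavy}]$. In particular, $Q\preceq I$. Put

$$D_0=\mathrm{tr}\,QA_0=NE[r^2;\text{ light}],\qquad D_1=\mathrm{tr}\,QA_1=N\Pr\{\text{heavy}\}.$$

Then $D=D_0+D_1$ equals $\mathrm{tr}\,(I-Q)$. We choose $\sigma(x)=\sqrt{\min\{r,1\}}$, so that $NE\sigma^4=D$. A subscript $k$ denotes evaluation at $x_k$.

Let $\Pi$ project onto the span of the vectors $Qx_k$ with $x_k$ heavy, and put $B=\Pi+(I-\Pi)(I-Q)$. Then $E\|B\|_F^2\le D_1+D$. The residual $(I-\Pi)Qx_k$ is zero for heavy $x_k$ and has squared norm at most $r_k$ otherwise. Counting the additional coordinate, we obtain

$$E\hat d(1)\le2+2D. \tag{B.1}$$

*Step 2: a vector fitted to the noise.* Define

$$S=\sum_{x_k\text{ heavy}}x_kx_k^T,\quad G=(Q^{-1}+S)^{-1},\quad v=G\sum_k\sigma_k\xi_kx_k,\quad \Gamma=\sum_k\sigma_k^2x_k^TGx_k.$$

A superscript $(k)$ means that observation $k$ is omitted. If $x_k$ is light, then $G=G^{(k)}$. We shall use

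$$GA_0G\preceq G,\qquad GSG\preceq G,\qquad G\preceq Q\preceq I, \tag{B.2}$$

which also hold with observations omitted. In particular, $E\|v\|^2\le E\Gamma$.

Separating light and heavy points gives $E\Gamma=E\,\mathrm{tr}\,G^{(1)}A_0+E\,\mathrm{tr}\,GS$. We have $G^{(1)}\succeq G$ and

$$\mathrm{tr}\,[(Q-G)A_0]\le\mathrm{tr}\,[(Q-G)Q^{-1}]=\mathrm{tr}\,GS.$$

Hence $E\Gamma\ge D_0$.

Next put $U=\sum_{x_k\text{ heavy}}r_k^{-1}Q^{1/2}x_kx_k^TQ^{1/2}$. Then $U\preceq Q^{1/2}SQ^{1/2}$, $EU\preceq I$ and $E\,\mathrm{tr}\,U=D_1$. By independence, $E\,\mathrm{tr}\,U^2\le D_1+\mathrm{tr}\,[(EU)^2]\le2D_1$. Since $\psi$ is increasing and $\psi(s)\ge s/4-s^2/16$,

$$E\Gamma\ge E\,\mathrm{tr}\,\psi(Q^{1/2}SQ^{1/2})\ge E\,\mathrm{tr}\,\psi(U)\ge D_1/8.$$

The two estimates give

$$E\Gamma\ge D/9. \tag{B.3}$$

*Step 3: moments of the fitted values.* Let $x$ be a new light point. Given $x,x_1,\ldots,x_N$, the variable $v^Tx$ is centered Gaussian with variance

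$$\tau=x^TGSGx+\sum_k\mathbf 1\{x_k\text{ light}\}\,r_k(x_k^TGx)^2.$$

By (B.2), the first term is at most $r$. Each summand is at most $r$ and has expectation at most $r/N$ given $x$. A product of two different summands has expectation at most $r^2/N^2$ given $x$, because both points can be omitted from $G$. Thus

$$E[\tau\mid x]\le2r,\qquad E[\tau^2\mid x]\le5r^2. \tag{B.4}$$

The same bounds hold for $v^{(1)}$, so $W=E[(x^Tv^{(1)})^2;\ x\text{ light}]$ is at most 2.

If $x_1$ is light, then $v=v^{(1)}+\sigma_1\xi_1G^{(1)}x_1$. Therefore

$$E[(v^Tx)^2;\ x\text{ light}]\ge(1-D_1/N)W,\qquad E[(v^Tx_1)^2;\ x_1\text{ light}]\le W+D_0/N.$$

If $x_1$ is heavy, then $x_1^TGx_1\le1$ and $x_1^TG^{(k)}x_1\le1$ for $k\ne1$. The calculation of $E\tau$, with $x_1$ in place of $x$, gives $E[(v^Tx_1)^2;\ x_1\text{ heavy}]\le2D_1/N$. Altogether,

$$E\sum_k(v^Tx_k)^2\le NE[(v^Tx)^2;\ x\text{ light}]+4D. \tag{B.5}$$

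*Step 4: a test function.* Let $t=1/72$ and $g(y)=\sigma(x)\xi-tv^Tx$. This is a linear function of $y$ with coefficient vector $(1,-tv)$. For $s\ge0$, we have $u^2+(1-u)^2s\ge\psi(s)$. So (3.2) implies, for every $c>0$,

$$N\hat h^2\ge NE_P\psi(cg^2)-c\Big(\sum_kg(y_k)^2+1+t^2\|v\|^2\Big), \tag{B.6}$$

where $P$ is now the law of $y$.

Let $\tilde g=\sigma(x)\xi-tv^Tx\,\mathbf 1\{x\text{ light}\}$. For every real $s$, the variable $|\xi-s|$ stochastically dominates $|\xi|$. Hence

$$E_P\psi(cg^2)\ge E_P\psi(c\tilde g^2)\ge cE_P\tilde g^2-c^2E_P\tilde g^4.$$

Taking expectations over the sample as well, and using (B.4) in the last line, we have

$$\begin{aligned}NE\tilde g^2&=NE\sigma^2+t^2NE[(v^Tx)^2;\ x\text{ light}],\\ E\sum_kg(y_k)^2&=NE\sigma^2-2tE\Gamma+t^2E\sum_k(v^Tx_k)^2,\\ NE\tilde g^4&\le3(1+4t^2+5t^4)D\le4D.\end{aligned}$$

Substituting these relations, (B.3) and (B.5) into (B.6) gives

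$$NE\hat h^2\ge c\{(2t-t^2)E\Gamma-4t^2D-1\}-4c^2D\ge c\Big(\frac D{1296}-1\Big)-4c^2D.$$

For $c=1/10368$, the right side is $cD/2592-c$. By (B.1), the lower estimate holds with $c_0=c/5184$. □
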